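# On-Line Perceptron Learning with Restricted Training Sets: Critical Slowing Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the perceptron rule takes to learn a fixed set of $p$ Gaussian examples in $N$ dimensions, sampled at random with repetition. For $N\ge p(\log p)^A$, with $A$ a constant, and for any noiseless or noisy teacher, it takes $\sqrt p$ passes through the set, up to logarithmic factors. The number of updates still to be made after $t$ passes is of order $p/t$, and the final field distribution has a linear pseudogap with a universal slope. For $p=\alpha N$ with any fixed $\alpha$, we prove that the training error cannot decay as fast as $\exp(-t^\beta)$ for any $\beta>1/3$.

## 1 Introduction

On-line learning is well understood when each example is used once. With a restricted training set the examples recur, the weights become correlated with them, and the local fields cease to be Gaussian. Rae, Sollich and Coolen [1] solved this problem for the Hebbian rule, whose weight vector can be written down explicitly. Their calculation does not carry over to other rules. The most basic of these is Rosenblatt's perceptron rule, which makes a Hebbian update only when the student is wrong.

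General rules have been studied by dynamical replica theory [2] and by generating functionals [3], and for smooth rules the mean-field equations are now theorems [4, 5]. These theorems cover a bounded number of passes and do not say how quickly learning ends. For separable random data with a margin, Novikoff's theorem [6] allows $O(p)$ updates and hence $O(p)$ passes, while $\log p$ passes are needed just to see every example. We know of no earlier result that narrows this range. Gradient descent on a smooth loss relaxes exponentially below capacity [7], and one might expect the perceptron rule to do the same.

We show that it is much slower, because it drives itself to a critical state. Each update removes one error and gives every other field a small random kick. The current of fields through the decision boundary is therefore pinned at one per update. When errors are rare, the fields see an absorbing wall slightly on the wrong side of the boundary, and learning ends when this wall reaches zero. Its distance from zero turns out to be proportional to the number of updates remaining. The training error is proportional to the square of that distance, and a power law in time follows.

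Several of the ideas used have precedents. Our probe example is a form of the cavity method. The resulting problem is related to the inverse first-passage problem for softly killed Brownian motion [8]. Pseudogaps generated by dynamics are familiar from heuristic work on spin glasses [9, 10]. The iteration in Section 5 follows the pattern of improvement-of-flatness arguments for free boundaries.

## 2 Definitions and Main Results

The training set consists of $p$ independent examples $(\boldsymbol\xi^\mu,T^\mu)$, and $\alpha=p/N$. The inputs are standard Gaussian vectors in $\mathbb R^N$. The output $T=\pm1$ has an arbitrary distribution given the teacher field $y=\mathbf B^*\cdot\boldsymbol\xi$, where $|\mathbf B^*|=1$. As in [1], this includes noiseless teachers, output noise and weight noise.

The student starts from $\mathbf J=0$. If the example presented has $T\mathbf J\cdot\boldsymbol\xi\le0$, then $(\eta/N)T\boldsymbol\xi$ is added to $\mathbf J$. Put
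$$\mathbf w=\sqrt N\,\mathbf J/\eta,\qquad \mathbf q=T\boldsymbol\xi/\sqrt N=Y\mathbf B^*/\sqrt N+\mathbf g .$$
Here $Y=Ty$, and $\mathbf g$ is independent of $Y$ and Gaussian with covariance $1/N$ on the orthogonal complement of $\mathbf B^*$. The rule becomes
$$\mathbf w\to\mathbf w+\mathbf q^\mu\qquad\text{if }\ \mathbf q^\mu\cdot\mathbf w\le0. \tag{1}$$

Each example is presented at the times of an independent Poisson process of rate one. This is sampling with replacement, with $t$ counting passes. Let $M(t)$ be the number of updates up to time $t$, and $E_{\rm tr}(t)$ the fraction of examples with $\mathbf q^\mu\cdot\mathbf w(t)\le0$. Let $t^*$ be the time at which $E_{\rm tr}$ reaches zero.

**Theorem 1.** *There are absolute constants $A,C,c>0$ such that, for any teacher and any $N\ge p(\log p)^A$, the following hold with probability tending to one as $p\to\infty$.*

*(a) The learning time satisfies*
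$$\sqrt p\,(\log p)^{-C}\le t^*\le\sqrt p\,(\log p)^C .$$

*(b) For all $1\le t\le\sqrt p\,(\log p)^{-C}$,*
$$\frac ct\le\frac{M(\infty)-M(t)}p\le\frac Ct .$$

*(c) If $z\to0$ and $z\ge p^{-1/4}(\log p)^C$, the fraction of examples with $\mathbf q^\mu\cdot\mathbf w(\infty)\le z\sqrt\alpha$ is $(1+o(1))z^2$.*

Updates occur at rate $pE_{\rm tr}$, so (b) is the integrated form of the law $E_{\rm tr}\asymp t^{-2}$. Part (c) is the integrated form of a density $2h/(\alpha\eta^2)$ for small final stabilities $h=T\mathbf J\cdot\boldsymbol\xi$, whatever the teacher.

**Theorem 2.** *Fix a teacher, $\alpha>0$, $\beta>1/3$ and $C_0$. There is a finite $t_2$ such that, as $N\to\infty$ with $p/N\to\alpha$,*
$$\Pr\big[E_{\rm tr}(t)\le C_0e^{-t^\beta}\ \text{ for all }t\le t_2\big]\to0 .$$

Theorem 1 is proved in Sections 3–5 and the appendix, and Theorem 2 in Section 6.

## 3 The Probe Example

An example is *unused* until it first causes an update. Let $\mathcal N(t)$ be the number of unused examples, and let $\mathcal G_t$ record the times, indices and vectors of the updates up to time $t$.

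A *probe* is an additional independent example $\mathbf q$, with its own Poisson clock, which has no effect on $\mathbf w$. We call its presentations *checks*. It *fails* at the first check at which $\mathbf q\cdot\mathbf w\le0$, and is *alive* until then. The symbols $\mathbf P$ and $\langle\ldots\rangle$ refer to the probe, with the path $\mathbf w(\cdot)$ held fixed. "Whp" means with probability tending to one over the training run. Define
$$S(t)=\mathbf P(\text{alive at }t),\qquad \mathcal E(t)=\mathbf P(\text{alive at }t,\ \mathbf q\cdot\mathbf w(t)\le0)=-S'(t).$$

**Lemma 1.** *Given $\mathcal G_t$, where $t$ may be a stopping time, the unused examples are independent. Each has the law of a probe conditioned to be alive. Moreover, $\mathcal N(t)$ can be represented as $\#\{i\le p:\omega_i\le S(t)\}$, with independent $\omega_i$ uniform on $[0,1]$.*

*Proof.* A list of updates determines a path $\mathbf w(\cdot)$. The list occurs precisely when the listed examples behave as listed and every other example passes all its checks along that path. This condition factorizes over the unused examples, which proves the first claim. Consequently $\mathcal N$ drops at rate $\mathcal N\mathcal E/S$. In the clock $-\log S$ it is therefore a pure death process with unit rate per individual. ∎

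Doob's inequality for $\mathcal N/S$ and Bernstein's inequality now give, whp and for all $t<t'$,
$$\mathcal N(t)\le pS(t)\log p,\qquad \mathcal N(t)-\mathcal N(t')=p\sigma+O\big(\sqrt{p\sigma\log p}+\log p\big), \tag{2}$$
where $\sigma=S(t)-S(t')$.

**Conventions for Theorem 1.** We write $\lesssim$ for inequality up to an absolute constant. The letter $L$ denotes a power of $\log p$ with an absolute exponent, which may change from line to line. Choose $A_0$ larger than all these exponents, take $A=4A_0$, and set
$$\varepsilon=p^{-1/2}\log p,\qquad \delta=\sqrt\alpha\,(\log p)^{A_0},\qquad t_{\max}=\sqrt p\,(\log p)^{A_0}.$$
Thus $L\delta\to0$.

We analyse a modified process, which discards each example after its first update and stops at $t_{\max}$. Lemma 1 applies to it too. The appendix shows that whp every used example keeps $\mathbf q^\mu\cdot\mathbf w\ge1/2$. The modified process then coincides with (1) up to $t_{\max}$.

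It is convenient to measure time by updates. Let
$$s(t)=M(t)/p,\qquad \bar s=s(t_{\max})\le1,\qquad \tau(t)=\bar s-s(t).$$
The scaled field of the probe is $x(s)=\mathbf q\cdot\mathbf w_{\lfloor ps\rfloor}/\sqrt\alpha$, where $\mathbf w_m$ is the weight vector after $m$ updates. Let $\kappa$ be the value of $s$ when the probe fails, with $\kappa=\infty$ if it is alive at $t_{\max}$. Let $D=|x(\kappa)|$ be the *depth* of the failure. We write $\langle\ldots\rangle_a$ for an average restricted to $\kappa\ge a$, and put
$$E(s)=\mathbf P(\kappa\ge s,\ x(s)\le0).$$

By (2), every interval $I\subset[0,\bar s]$ satisfies
$$\big|\mathbf P(\kappa\in I)-|I|\big|\le\varepsilon\sqrt{|I|}+\varepsilon^2. \tag{3}$$
This expresses the pinning of the current. It also gives $E(s(t))=\mathcal E(t)+O(\varepsilon^2)$.

Values of $s$ are rounded to multiples of $1/p$ where necessary. Events of $\mathbf P$-probability at most $p^{-10}$ are called *negligible*. Both effects are absorbed by the error terms containing $\varepsilon$. The following lemma is proved in the appendix.

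**Lemma 2.** *Whp, for every $a\le\bar s$ there is a $\sigma$-field $\mathcal F_a$ which determines the probe's clock, $x(a)$, and the outcomes of all checks made while $s\le a$. Apart from a negligible event, the following hold for all $r\le\bar s-a$.*

*(i) Given $\mathcal F_a$, the increment $x(a+r)-x(a)$ is Gaussian, with variance $(1+o(1))r$ and mean $o(\sqrt r)$.*

*(ii) There is a filtration on $[a,a+r]$, starting from $\mathcal F_a$, to which $x$ is adapted, and a standard Brownian motion $W$ in this filtration, such that*
$$\sup_{a\le s\le a+r}|x(s)-x(a)-W(s-a)|\le\delta r+\varepsilon .$$

In particular, $\mathbf P(x(b)\le0)\ge\frac12-o(1)$ for all $b$, and a probe fails its first check with probability at least $1/3$. With (3) this yields
$$b+E(b)\ge\tfrac13,\qquad S(t)\le1-\tfrac13(1-e^{-t}). \tag{4}$$

## 4 Field Distribution near the Decision Boundary

We first bound the weight of fields close to zero. Let $\Phi$ be the standard normal distribution function.

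**Lemma 3.** *For $a\le b\le\bar s$ and $z\ge0$,*
$$\mathbf P(\kappa\ge a,\ x(a)\le z)\lesssim z^2+(b-a)+E(b)+\varepsilon^2 .$$

*Proof.* For $R\ge E(b)+\varepsilon^2$ let $F(R)=\mathbf P(\kappa\ge b-R,\ x(b)\le\sqrt R)$. There is a constant $C$ such that
$$\Phi(u+v)\le C\Phi(u)+\tfrac18\Phi(u+2v)\qquad(u\in\mathbb R,\ \tfrac12\le v\le2).$$
For $R\le b$, conditioning on $\mathcal F_{b-R}$ therefore gives
$$F(R)\le C\,\mathbf P(\kappa\ge b-R,\ x(b)\le0)+\tfrac18F(4R)\le C'R+\tfrac18F(4R),$$
where we used (3). For $R>b$ we have $F(R)\le1\le6R$ by (4). Iteration gives $F(R)\lesssim R$.

Finally, $x(b)\le x(a)$ with conditional probability at least $1/3$. The probability in the lemma is thus at most $3F(R)$ with $R=z^2+(b-a)+E(b)+\varepsilon^2$. ∎

Call $a$ *admissible at scale $r$* if some $b\in[a,\bar s]$ has $(b-a)+E(b)+\varepsilon^2\lesssim r$. We write $x_+=\max(x,0)$.

**Lemma 4.** *Let $a$ be admissible at scale $r$, and let $a\le a'\le\bar s$ with $a'-a\lesssim r$. Suppose that $\psi(s,x)$ is continuously differentiable in $x$ for $s<a'$, and that*
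$$|\psi|+\sqrt r\,|\partial_x\psi|\le He^{-cx_+^2/r},\qquad(\partial_s+\tfrac12\partial_x^2)\psi=k(s)\mathbf 1_{x<0},$$
*where $k\ge0$ and $\int k\lesssim H$. Then*
$$\langle\psi(a',x(a'))\rangle_{a'}-\langle\psi(a,x(a))\rangle_a+\langle\psi(\kappa,x(\kappa));\,a\le\kappa<a'\rangle=\int_a^{a'}kE\,ds+O\big(LH\sqrt r\,(\delta r+\varepsilon)\big).$$

*Proof.* Let $X_\pm(s)=x(a)+W(s-a)\pm C(\delta r+\varepsilon)$, so that $X_-\le x\le X_+$. Apply Itô's formula to $\psi(s,X_\pm(s))$, stopped at $\min(\kappa,a')$. The integral term is at most $\int kE$ for $X_+$, and at least $\int kE$ for $X_-$.

Starting points with $x(a)>L\sqrt r$ contribute negligibly. The others have probability at most $Lr$ by Lemma 3. Replacing $X_\pm$ by $x$ in the boundary terms therefore costs at most $Lr\cdot Hr^{-1/2}(\delta r+\varepsilon)$. ∎

Let $G_u$ be the centred Gaussian density of variance $u$. The central quantity is
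$$\lambda(a,u)=\langle G_u(x(a)_+)\rangle_a-\sqrt{2u/\pi}.$$
It vanishes if the fields have density $2x_+$, and it measures the displacement of the absorbing wall. Define also
$$f(v)=\frac{1-2v}{\sqrt{2\pi v}},\qquad\gamma(v)=(8\pi v^3)^{-1/2}.$$
Both functions decrease. Moreover $f'\le-c$ on $(0,2]$, and $f'$ is bounded on $[\frac18,2]$.

**Lemma 5.** *If $a$ is admissible at scale $u$ and $u\le u'\le1$, then*
$$\begin{aligned}\lambda(a,u)-\lambda(a,u')={}&f(a+u)-f(a+u')\\&+\int_0^aE(s)\big[\gamma(a+u-s)-\gamma(a+u'-s)\big]ds+O\big(L(\delta u'+\varepsilon)\big).\end{aligned} \tag{5}$$
*If $a$ is admissible at scale $r\le\frac12$, then (5) also holds with $u'=2r$ after both sides are averaged over $u\in(0,r)$ with density $[4r(r-u)]^{-1/2}$. If in addition $a+r\le\bar s$, then*
$$\lambda(a,2r)\le\lambda(a+r,r)+L(\delta r+\varepsilon). \tag{6}$$

*Proof.* The function $G_{a+u-s}(x_+)$ has $k(s)=\gamma(a+u-s)$ in Lemma 4. It is constant on $x\le0$, and monotone in $s$ there. By (3) and integration by parts, the failure term in Lemma 4 can thus be replaced by $\int\psi(s,0)\,ds$, at a cost $O(H\varepsilon\sqrt r)$. The same is true of $\psi=G_{a+u-s}(x_+)-G_{a+u'-s}(x_+)$. Since $x(0)=0$, this gives the main terms of (5).

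To bound the error, cut $[0,a]$ into $O(\log p)$ pieces on which $a+u-s$ is comparable to a dyadic number $\rho$. Each piece is admissible at scale $\rho$.

- For $\rho\ge u'$ use $\psi$ itself, with $H\lesssim u'\rho^{-3/2}$.
- For $\rho<u'$ use its first term piece by piece, with $H\lesssim\rho^{-1/2}$. Treat the second term on the union of these pieces, at scale $u'$.

Each resulting error is at most $L(\delta u'+\varepsilon)$.

In the averaged version, the first term satisfies the hypotheses on all of $[a-r,a]$ with $H\lesssim r^{-1/2}$, because $\int_0^\infty|G_v'(x)|\,dv\le1$. The earlier pieces are treated as before. Finally, (6) follows by using $G_{a+2r-s}(x_+)$ on $[a,a+r]$ and dropping the non-negative integral. ∎

The next lemma states that failures can occur at the prescribed rate only if the wall is on the negative side.

**Lemma 6.** *If $a$ is admissible at scale $r$ and $a+r\le\bar s$, then*
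$$c\,\big\langle\min(1,D/\sqrt r);\,a\le\kappa\le a+r\big\rangle\le\int_0^r\frac{\lambda(a,u)\,du}{\sqrt{2\pi(r-u)}}+E(a)+L\sqrt r\,(\delta r+\varepsilon). \tag{7}$$

*Proof.* Let $X(s)=x(a)+W(s-a)-(\delta r+\varepsilon)\le x(s)$, and let $\Pi=\mathbf P(\kappa\ge a,\ X(a+r)\le0)$. The strong Markov property at $\kappa$ and (3) give
$$\Pi\ge\langle\Phi(D/\sqrt r);\,a\le\kappa\le a+r\rangle\ge\tfrac r2-C\varepsilon\sqrt r+c\langle\min(1,D/\sqrt r);\,a\le\kappa\le a+r\rangle .$$
On the other hand, Lemma 3 gives
$$\Pi\le\langle\Phi(-x(a)_+/\sqrt r)\rangle_a+E(a)+L\sqrt r\,(\delta r+\varepsilon).$$
It remains to use the identities
$$\int_0^r\frac{G_u(x)\,du}{\sqrt{2\pi(r-u)}}=\Phi(-|x|/\sqrt r),\qquad\int_0^r\frac{\sqrt{2u/\pi}\,du}{\sqrt{2\pi(r-u)}}=\frac r2 .\qquad∎$$

## 5 Learning Time

**Upper bound.** Fix $a$, and put $e=E(a)+\varepsilon^2$ and $r=\bar s-a$. Suppose that $r\ge2e$. Then $a$ is admissible at scale $e$, and $\lambda(a,e)\lesssim\sqrt e$ by Lemma 3. The integral in (5) is non-negative, so
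$$\lambda(a,u)\le C\sqrt e-c(u-e)+L(\delta r+\varepsilon)\qquad(e\le u\le r).$$
Since $\int_0^eG_u(x)\,du\lesssim\sqrt e\,\exp(-x^2/2e)$, Lemma 3 shows that the range $u<e$ contributes $O(e^{3/2}/\sqrt r)$ to the integral in (7). The left side of (7) is non-negative. Hence $cr\le C\sqrt e+L(\delta r+\varepsilon)$, and
$$\bar s-a\lesssim\sqrt{E(a)}+L\varepsilon. \tag{8}$$
This also holds trivially when $r<2e$.

Let $\sigma(t)=S(t)-S(t_{\max})$. By (3) and (8), $-\sigma'=\mathcal E\ge c\sigma^2$ as long as $\sigma\ge L\varepsilon$. Therefore
$$\tau(t)\lesssim1/t+L\varepsilon .$$
In particular, at most $L\sqrt p$ updates are made between the times $\sqrt p$ and $t_{\max}$. While any error remains, updates occur at rate at least one. Whp the process therefore ends by time $L\sqrt p\ll t_{\max}$. This proves the upper bounds in (a) and (b).

A probe that is alive and misclassified at the end will fail before $t_{\max}$, apart from a negligible event. So (3) and (4) give $E(\bar s)\lesssim\varepsilon^2$ and $\bar s\ge\frac14$. Every $a=\bar s-r$ with $r\ge\varepsilon^2$ is now admissible at scale $r$.

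**A recursion over scales.** For $r_k=2^{-k}\bar s\ge\varepsilon^2$ define
$$U_k=\frac1{r_k}\big\langle\min(1,D/\sqrt{r_k});\,\bar s-r_k\le\kappa\le\bar s\big\rangle,$$
$$\Omega_k=\frac1{r_k^2}\int_{\bar s-r_k}^{\bar s}E\,ds,\qquad\Theta_k=\sum_{j<k}2^{-(k-j)/2}\,\Omega_j .$$

Take $k\ge2$, $r\in[r_k,2r_k]$ and $a=\bar s-r$. By (6), then (5), then Lemma 3,
$$\lambda(a,2r)\le\lambda(\bar s,\varepsilon^2)+L(\delta r+\varepsilon)\le L(\delta r+\varepsilon).$$
The averaged form of (5) thus bounds the integral in (7) by a constant times
$$r^{3/2}+L\varepsilon\sqrt r+\int_0^aE(a-v)\min\big((rv)^{-1/2},\,r^{3/2}v^{-5/2}\big)\,dv .$$
Average (7) over $r\in[r_k,2r_k]$ and divide by $r_k$. The averaging removes the singularity at $v=0$, and it turns the term $E(a)/r_k$ into $O(\Omega_{k-1})$. We obtain
$$U_k\lesssim\sqrt{r_k}+L\varepsilon/\sqrt{r_k}+\Theta_k. \tag{9}$$

Next we use the clocks. Start counting passes when $s$ reaches $\bar s-r_k$. Let $e_i$ be the increase of $s$ during the $i$th subsequent pass, and set
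$$V_k=\sum_i(e_i/r_k)^{3/2}+\varepsilon/\sqrt{r_k}\le2 .$$

A probe that is alive and misclassified at time $t$ fails within one pass with probability at least $c$, by Lemma 2(i). Hence $\mathcal E(t)\lesssim s(t+1)-s(t)+\varepsilon^2$, and so $\Omega_k\lesssim\sum_i(e_i/r_k)^2+\varepsilon^2/r_k$. This gives
$$\Omega_k\lesssim V_k^{4/3},\qquad\Omega_k\lesssim\max_ie_i/r_k+\varepsilon^2/r_k. \tag{10}$$

Conversely, suppose that $e_i\ge C\varepsilon^2$. By (3), during the first half of the updates of that pass there is a time $t$ with $\mathcal E(t)\ge e_i/4$. At this time $s(t+1)-s(t)\ge e_i/3$. With probability at least $c$, a probe that is alive and misclassified at $t$ has its next check in $(t+1,t+2]$ and fails there with $D\ge c\sqrt{e_i}$. Each failure is counted for at most three values of $i$. The passes with $e_i<C\varepsilon^2$ contribute $O(\varepsilon/\sqrt{r_k})$ to $V_k$. Thus
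$$V_k\lesssim U_k+\varepsilon/\sqrt{r_k}. \tag{11}$$

Put $\Xi_k=\Theta_k+\sqrt{r_k}$, and note that $\Theta_{k+1}=2^{-1/2}(\Theta_k+\Omega_k)$. For $k\ge2$ and $r_k\ge r_{\min}:=L\varepsilon$, equations (9)–(11) give
$$V_k\lesssim\Xi_k,\qquad\Xi_{k+1}\le2^{-1/2}\,\Xi_k\big(1+C\,\Xi_k^{1/3}\big). \tag{12}$$
The recursion contracts once $\Xi_k$ is small. The next lemma starts it.

**Lemma 7.** *For each $\theta\in(0,\frac15]$ there is a constant $k_1(\theta)$ such that, for large $p$, some $k$ with $2\le k\le k_1(\theta)$ has $\Xi_k\lesssim\theta$.*

*Proof.* We consider only boundedly many scales, so all the error terms above are $o(1)$. Call $t$ *fast* if $s(t+1)-s(t)\ge\theta\tau(t)$. Call $k$ *bad* if $\tau(t)\in[r_{k+1},r_k]$ for some fast $t$. We claim that the number of bad $k$ in any bounded range is at most $C(\theta)$, independently of the range.

The odd function $\varphi_u(x)=(x/u)G_u(x)$ solves the heat equation. Lemma 4 gives
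$$Z(a):=\langle\varphi_{\bar s-a}(x(a))\rangle_a=\langle\varphi_{\bar s-\kappa}(D);\,\kappa<a\rangle+o(1).$$
Hence $Z$ increases, up to $o(1)$. Lemma 3 gives $Z\lesssim1$.

Let $t$ be fast, and write $a=s(t)$ and $\tau=\bar s-a$. Suppose that
$$\mathbf P\big(\kappa\ge a,\ |x(a)|\le C\sqrt\tau\big)\ge c\tau. \tag{13}$$
By Lemma 3, $\mathcal E\lesssim\tau$ after time $t$. So $s$ takes a time at least $c\theta$ to cross $[a+\theta\tau/4,\,a+\theta\tau/2]$, and it has crossed by time $t+1$. A probe counted in (13) has probability at least $c(\theta)$ of being next checked during this crossing, with field in $[-2\sqrt\tau,-\sqrt\tau]$. In that case $\varphi_{\bar s-\kappa}(D)\ge c/\tau$. Therefore
$$Z(a+\tau/2)-Z(a)\ge c(\theta).$$

By (4), the time $t=0$ is fast for $\theta=\frac15$, and (13) is trivial there. Thus $Z(a)\ge c$ for $a\ge\bar s/2$. Together with the tail bound of Lemma 3, this implies (13) for all such $a$, with absolute constants. Every bad $k\ge1$ therefore raises $Z$ by $c(\theta)$. The intervals concerned have bounded overlap, and the claim follows.

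It follows that, within a range depending only on $\theta$, there is a run of $4\lceil\log_2(1/\theta)\rceil$ consecutive scales, none of them bad. If $\max_ie_i\ge\theta r_k$, there is a fast time with $\tau\in[\theta r_k,r_k]$. By (10), $\Omega_k\lesssim\theta$ throughout the first half of the run. Since $\Omega_j\lesssim1$ for all $j$, we have $\Xi_k\lesssim\theta$ at the end of that half. ∎

**Lower bound.** Choose $\theta$ to be a small absolute constant. By Lemma 7 and (12), $\Xi_k$ decays geometrically. The product of the factors $1+C\Xi_k^{1/3}$ then converges, so $\Xi_k\lesssim2^{-k/2}$. Hence
$$V_k\lesssim\sqrt{r_k},\qquad\Omega_k\lesssim r_k^{2/3}\qquad(r_k\ge r_{\min}). \tag{14}$$

Suppose that $\tau$ falls from $r_k$ to $r_k/2$ within $n$ passes. Hölder's inequality gives $V_k\gtrsim n^{-1/2}$, so $n\gtrsim1/r_k$. Thus $\tau(t)\gtrsim1/t$ for $1\le t\le c/r_{\min}$. This proves the lower bounds in (a) and (b).

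**The final field distribution.** Compare $\lambda(\bar s,u)$ with $\lambda(\bar s,r_{\min})$ by means of (5). The latter is $O(\sqrt{r_{\min}})$ by Lemma 3. By (14), the integral in (5) is
$$O\Big(u^{7/6}+u\sum_kr_k^{1/6}\Big)=O(u).$$
Hence $\lambda(\bar s,u)=O(u+\sqrt{r_{\min}})$ for $r_{\min}\le u\le1$. Equivalently,
$$\big\langle e^{-x(\bar s)_+^2/2u}\big\rangle_{\bar s}=2u\Big[1+O\big(\sqrt u+\sqrt{r_{\min}/u}\big)\Big].$$

Take $u$ to be any fixed multiple of $z^2$, where $r_{\min}\ll z^2\ll1$. The continuity theorem for Laplace transforms gives
$$\mathbf P(\kappa\ge\bar s,\ x(\bar s)\le z)=(1+o(1))z^2 .$$
By Lemma 1 at time $t_{\max}$, the corresponding number of unused examples is conditionally binomial. By (2) and (3), its mean is $(1+o(1))pz^2$, which tends to infinity. Used examples have stability at least $1/2$ and do not contribute. This proves (c).

## 6 Training Sets of Arbitrary Size

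When $\alpha$ is fixed, used examples can become errors again. The unused examples, to which Lemma 1 still applies, are nevertheless enough to prove Theorem 2.

We may assume that $\beta<1$. Constants may now depend on $\alpha$, $\beta$ and $C_0$. Fix a large integer $t_1$, and put
$$t_0=\lceil(\log t_1)^4\rceil,\qquad t_2=t_1^4,\qquad\delta_1=t_1^{-10}.$$
All statements below hold whp, as $N\to\infty$, on the event in the theorem. We shall reach a contradiction.

Let $n_\mu(t)$ be the number of updates caused by example $\mu$ during $(t,t_2]$. Set
$$v(t)=|\mathbf n(t)|^2/N,\qquad\mathbf d(t)=\mathbf w(t_2)-\mathbf w(t)=\sum_\mu n_\mu(t)\,\mathbf q^\mu .$$

**Geometry of the path.** The $k$th pass contains $O(Ne^{-k^\beta})$ updates. The numbers of presentations of the examples in one pass have a bounded empirical fourth moment. By Cauchy–Schwarz, the pass contributes a vector of length $O(\sqrt N e^{-k^\beta/4})$ to $\mathbf n$. Thus
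$$v(t)\le e^{-ct^\beta}\qquad(t\ge t_0). \tag{15}$$
The total number of updates is $O(N)$. Each raises $|\mathbf w|^2$ by at most $|\mathbf q^\mu|^2\le2$, so $|\mathbf w|^2\lesssim N$.

Apply the bound (20) of the appendix, with a union bound, to all sets of at most $\rho N$ examples. On each such set, the Gram matrix of the $\mathbf g^\mu$ is within $O(\sqrt{\rho\log(1/\rho)})$ of the identity, and $\sum(Y^\mu)^2\lesssim N\rho\log(1/\rho)$. Let $\Sigma$ be the set of examples updated during $(t_0,t_2]$. It has $\rho\le e^{-ct_0^\beta}$, so its Gram matrix is within $\delta_1$ of the identity, and
$$|\mathbf B^*\cdot\mathbf d(t)|\le\delta_1\sqrt{Nv(t)}\qquad(t\ge t_0).$$

Let $\mathbf w_\perp$ be the part of $\mathbf w$ orthogonal to $\mathbf B^*$. While fewer than $cN$ updates have been made, the same bounds give $|\mathbf B^*\cdot\mathbf w|\le|\mathbf w_\perp|$. A probe then fails its first check with probability bounded below. By (2), the first pass must therefore contain at least $cN$ updates.

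There are $e^{O(N)}$ vectors of update counts with total between $cN$ and $CN$. For each of them, $|\mathbf w_\perp|\le\rho\sqrt N$ has probability at most $(C\rho)^{N-1}$. Taking $\rho$ small gives $|\mathbf w_\perp(t)|\gtrsim\sqrt N$ for $1\le t\le t_2$. A probe first checked in $(t,t+1]$ thus fails there with probability at least $c$. By (2),
$$v(t)\gtrsim e^{-t}\qquad(1\le t\le t_1). \tag{16}$$

We also need to know that, for $t_0\le t\le t_1$,
$$|\mathbf d(t)\cdot\mathbf w(t_2)|\lesssim Nv(t). \tag{17}$$
The upper bound follows from the identity
$$2\,\mathbf d(t)\cdot\mathbf w(t_2)=|\mathbf w(t_2)|^2-|\mathbf w(t)|^2+|\mathbf d(t)|^2,$$
since there are at most $Nv(t)$ updates after $t$.

For the lower bound, only examples misclassified at $t_2$ give negative terms in $\sum_\mu n_\mu\,\mathbf q^\mu\cdot\mathbf w(t_2)$. By Hölder's inequality these terms total at most
$$\big(pE_{\rm tr}(t_2)\big)^{1/4}\Big(\sum_\mu n_\mu^4\Big)^{1/4}\Big(\sum_\mu(\mathbf q^\mu\cdot\mathbf w(t_2))^2\Big)^{1/2}\lesssim Nt_2e^{-t_2^\beta/4}.$$
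This is much smaller than $Nv(t)$, by (16), which proves (17). If $\hat{\mathbf e}$ is the unit vector along $\mathbf w_\perp(t_2)$, it follows that $|\hat{\mathbf e}\cdot\mathbf d(t)|\lesssim\delta_1\sqrt{Nv(t)}$.

**A probe that fails late.** Write $X(t)=\mathbf q\cdot\mathbf w(t)$. Require that the probe has no check before $t_0$ and at most $2t_1$ checks in $(t_0,t_1]$. Require also that $|Y|\le1$ and $-\sqrt{v(t_1)}\le X(t_2)\le0$. These conditions have probability at least $ce^{-t_0}\sqrt{v(t_1)}$. They involve $\mathbf g$ only through $\zeta=\sqrt N\,\mathbf g\cdot\hat{\mathbf e}$, and they force $|\zeta|\lesssim1$.

Let $\mathbf g'$ be $\mathbf g$ with $\zeta$ replaced by an independent copy. The vector $(-\sqrt N\,\mathbf g'\cdot\mathbf g^\mu)_{\mu\in\Sigma}$ is independent of the conditions. It equals $(I+\Delta)\boldsymbol\omega$, with $\boldsymbol\omega$ standard Gaussian and $\|\Delta\|\le\delta_1$.

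Put $\Gamma(t)=\boldsymbol\omega\cdot\mathbf n(t)/\sqrt N$. By the geometric estimates, outside conditional probability $e^{-t_1^2}$ we have
$$|X(t)-X(t_2)-\Gamma(t)|\le t_1^{-8}\sqrt{v(t)}$$
at all the checks in $(t_0,t_1]$. The probe is then alive at $t_1$ provided that, at these checks,
$$\Gamma(t)>\sqrt{v(t_1)}+t_1^{-8}\sqrt{v(t)}. \tag{18}$$

The entries of $\mathbf n(t)$ are non-negative and decrease with $t$. Hence
$$\langle\Gamma(t)\Gamma(t')\rangle\ge\min(v(t),v(t')),$$
with equality for $t=t'$. Slepian's inequality [11] states that, for centred Gaussian vectors with given variances, the probability that all coordinates exceed given thresholds increases with the covariances. We may therefore replace $\Gamma(t)$ in (18) by Brownian motion $W(v(t))$.

Add further points to the values of $v$ at the checks, to obtain a grid
$$v(t_1)=v_1<\dots<v_n=v(t_0),\qquad v_{i+1}\le2v_i .$$
By (16) we can take $n\le5t_1$. Write $\Delta_i=v_{i+1}-v_i$. We claim that
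$$\Pr\big[W(v_i)>\sqrt{v_1}+t_1^{-8}\sqrt{v_i}\ \text{ for all }i\big]\gtrsim\sqrt{v_1/v_n}\;\exp\Big[c\sum_i(\Delta_i/v_i)^{3/2}\Big]. \tag{19}$$

To prove this, condition on $W(v_1)=2\sqrt{v_1}+x$ with $\sqrt{v_1}\le x\le2\sqrt{v_1}$, an event of constant probability. It then suffices that Brownian motion started from $x$ at time $v_1$ exceed $\phi(v)=t_1^{-8}(\sqrt v-\sqrt{v_1})$ at the grid points.

First omit $\phi$. A Brownian bridge of duration $\Delta$ between positive points $R,R'$ stays positive with probability $1-e^{-2RR'/\Delta}$. The probability of being positive on the grid therefore equals
$$\mathbb E\Big[\frac x{R_n}\prod_{i<n}\big(1-e^{-2R_iR_{i+1}/\Delta_i}\big)^{-1}\Big],$$
where $R_i$ are the values on the grid of a three-dimensional Bessel process started from $x$. We have $\mathbb E\log(x/R_n)\ge\frac12\log(v_1/v_n)-1$. For $v_i\ge2v_1$ we also have
$$\mathbb E\,e^{-2R_iR_{i+1}/\Delta_i}\gtrsim\Pr[R_i\le\sqrt{\Delta_i}]\gtrsim(\Delta_i/v_i)^{3/2}.$$
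The terms with $v_i<2v_1$ contribute only $O(1)$ to the sum in (19). Jensen's inequality thus gives the right side of (19), which is at least $e^{-Ct_1}$.

Finally, $\int\phi'^2\le t_1^{-15}$. The Cameron–Martin density of the shift by $\phi$ is therefore bounded below by a constant, outside probability $\exp(-ct_1^{15})$. Restoring $\phi$ costs only a constant factor, and (19) follows.

By (15) and (16), $\sum_i\Delta_i/v_i\ge\log(v_n/v_1)\gtrsim t_1^\beta$. Since $n\le5t_1$, Hölder's inequality shows that the exponent in (19) is at least $ct_1^{(3\beta-1)/2}$. Altogether,
$$\mathbf P(\text{alive at }t_1,\ X(t_2)\le0)\gtrsim v(t_1)\exp\big(ct_1^{(3\beta-1)/2}-t_0\big).$$

The left side is at most $S(t_1)-S(t_2)+\mathcal E(t_2)$. By Lemma 1 this is at most $Cv(t_1)+E_{\rm tr}(t_2)+o(1)\lesssim v(t_1)$. Since $\beta>1/3$ and $t_0$ is polylogarithmic in $t_1$, we have a contradiction for large $t_1$. This proves Theorem 2. ∎

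## 7 Discussion

For the Hebbian rule, a restricted training set adds a non-Gaussian term to the fields, and relaxation to the stationary state is exponential [1]. For the perceptron rule the effect is more drastic. The fields organize into a marginal distribution, and the process needs $p^{1/2+o(1)}$ passes although it makes at most $p$ updates. This happens on nearly orthogonal data, far below capacity. The exponent of the learning time and the slope of the pseudogap do not depend on the teacher, so they offer a non-Hebbian test for general theories.

Theorem 1 requires $\alpha$ to vanish like a power of $1/\log p$. It is a statement about optimization, since there is no appreciable generalization in that regime. At fixed $\alpha$ below capacity we expect the same $1/t$ law, but we have proved only the weaker Theorem 2. The missing step is control of the current carried by examples that return to the boundary after an earlier update. We have also not treated binary inputs, or determined the logarithmic factors in $t^*$.

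## Appendix: Gaussian Estimates

We use the following bound [12]. For an $m\times n$ standard Gaussian matrix, except with probability $2e^{-h^2/2}$,
$$\sqrt n-\sqrt m-h\le\text{all singular values}\le\sqrt n+\sqrt m+h. \tag{20}$$

In the rest of the appendix we work in the setting of Theorem 1. By a union bound, whp every set of $m$ of the vectors $\mathbf g^\mu$ has a Gram matrix within $C\sqrt{m\log p/N}$ of the identity, and every $|Y^\mu|\le L$. By (2), $S\ge p^{-2}$ as long as an unused example remains.

**Proof of Lemma 2.** Fix $m_0=\lfloor pa\rfloor$ and a clock for the probe. Let $\mathcal V$ be spanned by $\mathbf w_\perp$ after update $m_0$ and at all earlier checks. Apart from a negligible set of clocks, $\dim\mathcal V\le2t_{\max}$. Let $\mathcal F_a$ be generated by the clock, $Y$, and the projection of $\mathbf g$ on $\mathcal V$.

The space $\mathcal V$ is known at the time of update $m_0$. By Lemma 1 the unused examples are then independent, each with density at most $p^2$ relative to its original law. For any $m$ of them, (20) with $h=C\sqrt{m\log p}$ bounds the norm of the matrix of their projections on $\mathcal V$ by
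$$\delta_m=C\sqrt{(t_{\max}+m\log p)/N}.$$
For large $C$ this survives the factor $p^{2m}$ and a union bound over sets and over $m_0$, with total failure probability at most $p^{-30}$. By Markov's inequality, whp the clocks for which it fails form a negligible set.

Consider the next $m=pr$ updates. An update by example $\nu$ changes $x$ by
$$YY^\nu/\sqrt{pN}+\sqrt{N/p}\;\mathbf g\cdot\mathbf g^\nu .$$
We split these increments into three parts.

1. The teacher terms are $\mathcal F_a$-measurable and total at most $L\sqrt\alpha\,r$.
2. The terms involving the projection of $\mathbf g$ on $\mathcal V$ are also $\mathcal F_a$-measurable. Given the clock, their partial sums are centred Gaussians of variance at most $\delta_m^2r$. They are therefore at most $L\delta_m\sqrt r$.
3. The remaining terms are Gaussian and independent of $\mathcal F_a$, with covariance $(I+\Delta)/p$ and $\|\Delta\|\lesssim\delta_m$.

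The bounds in the first two parts hold outside a negligible event. Since $L\delta_m\to0$, this proves (i).

For (ii), write $I+\Delta=(I+Q)(I+Q)^{\sf T}$ with $Q$ lower triangular. This amounts to $Q=\mathcal T(\Delta-QQ^{\sf T})$, where $\mathcal T$ keeps the strict lower triangle and half the diagonal. Splitting the triangle into dyadic blocks shows that $\mathcal T$ increases the operator norm by a factor $O(\log p)$ at most. The contraction principle then gives $\|Q\|\lesssim\delta_m\log p$; compare [13].

The third part is thus $p^{-1/2}(I+Q)\boldsymbol\omega$, with $\boldsymbol\omega$ standard Gaussian, and each increment depends only on current and earlier entries of $\boldsymbol\omega$. Its partial sums differ from those of $p^{-1/2}\boldsymbol\omega$ by at most $L\delta_m\sqrt r$, outside a negligible event. Interpolate the latter sums by independent Brownian bridges to obtain $W$. The interpolation error is at most $\varepsilon/2$. The other errors total at most
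$$L\sqrt\alpha\,\big(r+\sqrt{rt_{\max}/p}\big)\le\delta\,(r+p^{-1/2}).$$
This proves (ii). ∎

**Used examples stay correct.** Suppose that example $\nu$ causes update number $m_\nu$ of the modified process. Write $h_m=\mathbf q^\nu\cdot\mathbf w_m$ and $H_m=\max_{j\le m}|h_j|$. We have
$$|\mathbf w_m|^2\le2p,\qquad|\mathbf B^*\cdot\mathbf w_m|\le Lp/\sqrt N,\qquad|(\mathbf w_m)_\perp|^2\ge m/2 .$$
For $m<m_\nu$, Lemma 1 and Gaussian tail bounds give $|h_m|\le L\sqrt\alpha$.

For $m\ge m_\nu$, let $Q_m$ be the sum of $\mathbf q^\mu\cdot\mathbf q^\nu$ over the examples $\mu$ still unused after update $m$. Then
$$h_m=h_{m_\nu-1}+|\mathbf q^\nu|^2+Q_{m_\nu}-Q_m .$$
By Lemma 1, the terms of $Q_m$ are conditionally independent. They can be truncated at $L/\sqrt N$. Hoeffding's inequality gives, whp for all $\nu$ and $m$,
$$Q_m=\frac{\mathcal N}S\,\langle\mathbf q\cdot\mathbf q^\nu;\ \text{alive}\rangle+O(L\sqrt\alpha), \tag{21}$$
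where all quantities are evaluated at update $m$.

The teacher direction contributes at most $L/N$ to the average in (21). For the rest, fix $Y$ and the clock and integrate by parts:
$$\langle\mathbf g\cdot\mathbf g^\nu;\ \text{alive}\rangle=\frac1N\,\frac{d}{d\theta}\,\mathbf P\big(\text{alive with }\mathbf g\text{ replaced by }\mathbf g+\theta\mathbf g^\nu\big)\Big|_{\theta=0}.$$
The replacement changes the field at each check by at most $|\theta|(H_m+1)$.

Nazarov's inequality [14] states that if $\mathbf X\in\mathbb R^n$ is a centred Gaussian vector whose coordinates have variances at least $\sigma^2$, then for any $\mathbf b$ and $\theta>0$,
$$\Pr[X_i\le b_i+\theta\ \ \forall i]-\Pr[X_i\le b_i\ \ \forall i]\le\frac\theta\sigma\big(\sqrt{2\log n}+2\big).$$
Here $n\le p$ and $\sigma^2=m_1/2N$, where $m_1$ is the number of updates before the first check. If $m_1=0$, or if there has been no check, the derivative vanishes.

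By (2) and (4), $M(t)\gtrsim p\min(t,1)$ for $t\ge L/p$. Hence $\langle m_1^{-1/2};\,m_1\ge1\rangle\le L/\sqrt p$, and the average in (21) is at most $L(H_m+1)/(N\sqrt\alpha)$ in modulus. Since $\mathcal N/S\le p\log p$, we conclude that
$$|h_m-1|\le L\sqrt\alpha\,(1+H_m)\qquad(m\ge m_\nu).$$
As $L\sqrt\alpha\to0$, this gives first $H_m\le2$ and then $h_m\ge1/2$. The modified process therefore coincides with the perceptron rule (1), which completes the proof of Theorem 1. ∎

## References

[1] H. C. Rae, P. Sollich and A. C. C. Coolen, On-line learning with restricted training sets: an exactly solvable case, arXiv:cond-mat/9811231.

[2] A. C. C. Coolen and D. Saad, Dynamics of learning with restricted training sets, Phys. Rev. E 62 (2000) 5444.

[3] J. A. F. Heimel and A. C. C. Coolen, Supervised learning with restricted training sets: a generating functional analysis, arXiv:cond-mat/0102272.

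[4] M. Celentano, C. Cheng and A. Montanari, The high-dimensional asymptotics of first order methods with random data, arXiv:2112.07572.

[5] Z. Fan and L. Wang, High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models, arXiv:2601.21093.

[6] A. B. J. Novikoff, On convergence proofs on perceptrons, Proc. Symp. Mathematical Theory of Automata 12 (1962) 615.

[7] S. Hwang and H. Ikeda, Force balance controls the relaxation time of the gradient descent algorithm in the satisfiable phase, arXiv:1910.07307.

[8] B. Ettinger, S. N. Evans and A. Hening, Killed Brownian motion with a prescribed lifetime distribution and models of default, arXiv:1111.2976.

[9] P. R. Eastham, R. A. Blythe, A. J. Bray and M. A. Moore, Mechanism for the failure of the Edwards hypothesis in the Sherrington–Kirkpatrick spin glass, Phys. Rev. B 74 (2006) 020406.

[10] M. Müller and M. Wyart, Marginal stability in structural, spin, and electron glasses, Annu. Rev. Condens. Matter Phys. 6 (2015) 177.

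[11] D. Slepian, The one-sided barrier problem for Gaussian noise, Bell Syst. Tech. J. 41 (1962) 463.

[12] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001) 317.

[13] A. Edelman and W. F. Mascarenhas, On Parlett's matrix norm inequality for the Cholesky decomposition, Numer. Linear Algebra Appl. 2 (1995) 243.

[14] V. Chernozhukov, D. Chetverikov and K. Kato, Detailed proof of Nazarov's inequality, arXiv:1711.10696.
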